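# A Short Proof of the Precision Dichotomy for Hamiltonian Learning under Calibration Uncertainty

Claude

*Autonomous unpublished manuscript*

When state preparation and measurement are only approximately known, a Hamiltonian coefficient can be identifiable and still be poorly determined by finite data. Pan *et al.* made this precise for $n$-qubit Markovian dynamics. At a reference model satisfying three geometric regularity conditions, an entrywise error $\delta$ in the observed generator leaves an uncertainty of order either $\delta$ or $\sqrt\delta$, and a linear test decides which. Here we give a shorter, self-contained proof of that theorem under the same conditions. It covers unrestricted and product calibration errors, and it recovers the explicit lower bounds on a range of $\delta$ at least as large. The proof follows one number, the least depolarizing noise that makes a gauge-transformed generator physical. Completing a square evaluates this number to second order, and a single rescaled limit bounds it from below. The resulting inequality gives both upper bounds at once and is equivalent to two of the three regularity conditions.

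## I. INTRODUCTION

A coupling in a quantum processor is always measured through imperfect state preparation and measurement (SPAM). Part of any observed signal can therefore be assigned either to the dynamics or to the calibration. The size of this ambiguity limits how well the coupling can be certified.

The ambiguity is a gauge freedom, familiar from gate-set tomography and Pauli-noise learning [1, 2]. For Lindbladians with trusted single-qubit control, Flammia, Sinha, and Tong classified the gauge-invariant coefficients and showed that complete positivity can fix further ones [3]. Xu, Liu, and Chen characterized learnable combinations of parameters and studied weak noise around a known Hamiltonian [4]. Pan *et al.* then asked how the ambiguity closes as the data improve [5]. Their main theorem states that, at geometrically regular references, it closes either linearly or as a square root.

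The only earlier proof we know of is in Appendix D of Ref. [5]. After reducing the problem to the gauge orbit of the reference, that proof localizes the orbit and expands a Schur complement depending on both the gauge parameter and the noise level. It then establishes separate first- and second-order margins, splits the gauge parameter into two components, and bootstraps between their bounds. Can the two rates be read from a single estimate?

Here, we show that they can. Let $x$ be the gauge parameter, and let $D(x)$ be the first-order change of the Kossakowski matrix on its kernel. We prove that, at a regular reference, restoring positivity costs depolarizing noise of order at least $|x|^2+\|D(x)\|$ (Sec. III). An error $\delta$ in the data pays only for noise of order $\delta$. It therefore confines $x$ to order $\sqrt\delta$ and $D(x)$ to order $\delta$, which gives the two upper bounds. One algebraic identity and one limit replace all the intermediate stages listed above, and the same identity gives the explicit square-root lower bound.

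The theorem, its hypotheses, the reduction to the gauge orbit, and the models used for the lower bounds are due to Ref. [5]. We prove every step again and use none of its lemmas. Measuring a generator by the isotropic noise that makes it physical goes back to Wolf *et al.* [6], and Hall *et al.* expressed this measure through the most negative canonical rate [7]. Our Lemma 1 is a case of second-order perturbation theory for a multiple eigenvalue [8, 9] (see especially Corollary 4.2 of Ref. [9]), for which we give a direct proof with explicit constants. Arguing by contradiction along a rescaled sequence is the standard route to quadratic growth in optimization, including semidefinite optimization [10, 11]. Our contribution is the choice of scale, which treats both orders together, and the short proof that results.

## II. PHYSICAL MODEL AND GAUGE FREEDOM

This section recalls the setting of Ref. [5]. We first define the models and their precision, then the gauge orbit and the regularity conditions.

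### A. Canonical dynamics and model classes

Let $d=2^n$, and let $P_a$ be the $n$-qubit Hermitian Pauli operators. We identify a linear map $X$ with its transfer matrix $X_{R,Q}=d^{-1}\operatorname{Tr}[R\,X(Q)]$ and write $\|X\|_{\max}=\max_{R,Q}|X_{R,Q}|$. Unsubscripted norms are operator norms. A *generator* is a map that preserves Hermiticity and annihilates the trace. Equivalently, its transfer matrix is real and has zero identity row.

Our only external input is the Gorini–Kossakowski–Sudarshan–Lindblad theorem [12, 13]. Every generator has a unique representation

$$
L(\rho)=-\frac i2\sum_{a\ne I}h_a[P_a,\rho]+\sum_{a,b\ne I}C_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big),\tag{1}
$$

with real $h_a$ and a Hermitian Kossakowski matrix $C$. Moreover, $e^{tL}$ is a channel for all $t\ge0$ exactly when $C\succeq0$, in which case we call $L$ *physical*. We write $C[L]$ and $h_P[L]$ for these coefficients, which are real-linear in $L$. The target is $h_P$ for a fixed Pauli operator $P\neq I$.

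A *model* $(L,A,B)$ consists of a physical generator, a preparation channel, and a readout channel, with

$$
\|A-\mathrm{id}\|_\diamond+\|B-\mathrm{id}\|_\diamond\le\varepsilon,\qquad 0<\varepsilon<1.\tag{2}
$$

Put $l=1-\varepsilon$. Class (U) contains all models. Class (P) contains those for which $A$ and $B$ are tensor products of single-qubit channels.

Let $\bar B$ be the average of $U^{-1}BU$ over all products $U$ of single-qubit Clifford channels. The observed quantity is the generator in the readout gauge,

$$
G=\bar BL\bar B^{-1}.\tag{3}
$$

Fix a class and a reference $(L_0,A_0,B_0)$ in it, with Kossakowski matrix $C_0$, target $h_0$, and observed generator $G_0$. The local precision is

$$
\omega_P(\delta)=\sup\big\{|h_P[L]-h_0| : (L,A,B)\text{ in the class},\ \|G-G_0\|_{\max}\le\delta\big\}.\tag{4}
$$

### B. Gauge directions and regular references

A gauge direction $x$ assigns a real number $x_s$ to each nonempty set $s$ of qubits. We put $x_\varnothing=0$, $|x|=\max_s|x_s|$, and $x_Q=x_{\operatorname{supp}Q}$. In class (U), let $\mathcal S$ be the space of all directions. In class (P), let $\mathcal S$ be the subspace of additive directions, $x_s=\sum_{j\in s}y_j$. With this convention, the two classes are treated together.

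The gauge transformation $S_x$ multiplies each Pauli operator $Q$ by $e^{x_Q}$. The orbit of the reference consists of the generators

$$
L(x)=S_xL_0S_x^{-1},\qquad L(x)_{R,Q}=e^{x_R-x_Q}(L_0)_{R,Q}.\tag{5}
$$

By the second formula, $\mathcal N=\{x\in\mathcal S:L(x)=L_0\}$ is a subspace and $L(x)$ is constant along it. Fix a complement $V$ of $\mathcal N$ in $\mathcal S$, and let $\pi$ project onto $V$ along $\mathcal N$. Then $L(x)=L(\pi x)$.

Expand the canonical coefficients of $L(x)$ in homogeneous terms,

$$
\widetilde C(x)=C_0+C_1(x)+C_2(x)+O(|x|^3),\qquad \widetilde h(x)=h_0+\ell_P(x)+O(|x|^2).
$$

Let $\Pi$ project onto $\ker C_0$, let $C_0^+$ be the Moore–Penrose inverse, and define

$$
D(x)=\Pi C_1(x)\Pi,\qquad Q_2(x)=\Pi\big[C_2(x)-C_1(x)C_0^+C_1(x)\big]\Pi.\tag{6}
$$

The test that selects the rate is whether some $x\in\mathcal S$ satisfies

$$
D(x)=0,\qquad \ell_P(x)\ne0.\tag{7}
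$$

Both maps vanish on $\mathcal N$, so it suffices to look in $V$. The reference is *regular* if the following conditions hold.

(i) If Eq. (7) is solvable, it has a solution $u\in V$ with $|u|=1$ and the following property. For some $\hat u\in u+\mathcal N$ and $\theta_{\rm adm}>0$, the maps $S_{\theta\hat u}A_0$ and $B_0S_{\theta\hat u}^{-1}$ are channels obeying Eq. (2) whenever $0\le\theta\le\theta_{\rm adm}$.

(ii) If $q\in\mathcal S$, $|q|\le\log(1/l)$, and $L(q)$ is physical, then $L(q)=L_0$.

(iii) $D(x)\succeq0$ implies $D(x)=0$. In addition, every $u\in V$ with $|u|=1$ and $D(u)=0$ obeys

$$
\sup_{v\in V}\lambda_{\min}\big[D(v)+Q_2(u)\big]<0,\tag{8}
$$

where the eigenvalues are those on $\ker C_0$.

If $\ker C_0=\{0\}$, then (ii) forces $V=\{0\}$, so Eq. (8) is never applied on the zero space.

## III. A GROWTH LAW FOR LOCAL PRECISION

We first state the theorem, then the two estimates from which it follows. All explicit constants are built from

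$$
M=\|L_0\|_{\max},\qquad g=\|C_0^+\|,\qquad \beta=7dM,\qquad \kappa=\beta(1+g\beta)^2.\tag{9}
$$

### A. The precision dichotomy

**Theorem 1** (Local precision dichotomy [5])**.** *Let the reference be regular in class (U) or (P). As $\delta\to0$, $\omega_P(\delta)=\Theta(\sqrt\delta)$ if Eq. (7) has a solution, and $\omega_P(\delta)=\Theta(\delta)$ if it has none. The constants depend on the reference and on $\varepsilon$. In both cases $\omega_P(\delta)\ge l\delta$ for all $\delta\geq0$. In the first case, with $u$ from condition (i) and $\Lambda=\|Q_2(u)\|+1$,*

$$
\omega_P(\delta)\ge\frac{|\ell_P(u)|}{2^{n+1}\sqrt\Lambda}\sqrt\delta\qquad\text{for }0<\delta\le4^n\Lambda\theta_0^2,\tag{10}
$$

*where*

$$
\theta_0=\min\Big\{\theta_{\rm adm},\,1,\,\frac1\kappa,\,\frac{|\ell_P(u)|}{28M}\Big\}>0.\tag{11}
$$

Reference [5] states Eq. (10) with a threshold $\theta_*$ in place of $\theta_0$. Appendix C proves the theorem and checks that $\theta_0\ge\theta_*$, so the original statement is contained in this one.

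### B. The noise that restores positivity

For a Hermitian matrix $Y$, define

$$
\nu(Y)=\min\{t\ge0:Y+tI\succeq0\}.\tag{12}
$$

This function is positively homogeneous, vanishes exactly on positive semidefinite matrices, and obeys $|\nu(Y)-\nu(Y')|\le\|Y-Y'\|$. Adding $tI$ to a Kossakowski matrix adds depolarizing noise, so $\nu(\widetilde C(x))$ is the least such noise that makes $L(x)$ physical. Up to cubic terms, it can be read off from the kernel of $C_0$.

**Lemma 1** (Second-order noise cost)**.** *At every reference, and for all $x\in\mathcal S$ with $|x|\le1$,*

$$
-\kappa|x|^3\le\nu\big(D(x)+Q_2(x)\big)-\nu\big(\widetilde C(x)\big)\le2\kappa|x|^3.\tag{13}
$$

In particular, the cost near $x=0$ is at most of order $|x|^2+\|D(x)\|$. Conditions (ii) and (iii) say exactly that this order is attained. Let

$$
\mathcal K=\pi\{q\in\mathcal S:|q|\le\log(1/l)\},
$$

which is a compact neighborhood of $0$ in $V$.

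**Proposition 1** (Growth law)**.** *Conditions (ii) and (iii) both hold if and only if there is $c>0$ such that*

$$
|x|^2+\|D(x)\|\le c\,\nu\big(\widetilde C(x)\big)\qquad\text{for all }x\in\mathcal K.\tag{14}
$$

Both statements are proved in Appendix B. Only the forward implication of Proposition 1 is needed for Theorem 1.

In words, a model that matches the data to accuracy $\delta$ lies within $O(\delta)$ of a point $x$ of the orbit whose noise cost is $O(\delta)$. Equation (14) then makes both $|x|^2$ and $D(x)$ of size $O(\delta)$, so the target moves by $\ell_P(x)+O(\delta)$. This is always $O(\sqrt\delta)$. When Eq. (7) has no solution, $\ell_P(x)$ is a linear function of $D(x)$, and the motion is $O(\delta)$.

## IV. DISCUSSION

We have derived the precision dichotomy at regular references from the growth of a single scalar along the gauge orbit. The roles of the hypotheses separate. Conditions (ii) and (iii) are equivalent to the growth law and give the upper bounds, while Eq. (10) uses only condition (i). The constant in Eq. (14) comes from compactness and is not explicit. The upper bounds of Ref. [5] also rest on margins obtained by compactness, and the theorem asserts no value for their constants.

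Lemma 1 needs no regularity, so it may be useful at references where the growth law fails. One such reference is the zero-coupling example of Ref. [5], whose uncertainty is at least of order $\delta^{1/4}$. Classifying these references would require higher orders of $\nu(\widetilde C(x))$, which we do not address.

## Appendix A: Canonical coefficients and twirled readout

We collect the elementary facts about the model that the proofs use.

*Norm bounds.* Every generator $X$ satisfies

$$
\|C[X]\|\le d\,\|X\|_{\max},\qquad |h_P[X]|\le2\|X\|_{\max}.\tag{A1}
$$

To see this, note that the $d^4$ maps $\rho\mapsto P_a\rho P_b$ form an orthogonal basis for the Frobenius inner product. Each has $d^2$ nonzero transfer entries, all of modulus one. The coefficients $\eta_{ab}$ of $X$ in this basis therefore obey $|\eta_{ab}|\le\|X\|_{\max}$ and $\|\eta\|_F=\|X\|_F/d\le d\|X\|_{\max}$. In Eq. (1), $C_{ab}=\eta_{ab}$ for $a,b\ne I$. Also $h_a=-2\operatorname{Im}\eta_{aI}$, because $\sum C_{ab}P_bP_a$ is Hermitian and contributes only to the real part. This gives Eq. (A1).

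*Taylor bounds.* Let $|x|\le1$, so that $|x_R-x_Q|\le2|x|$. For $j=1,2,3$, the terms of order at least $j$ in $e^{x_R-x_Q}$ sum in modulus to at most $(e^2-1)|x|^j\le7|x|^j$. With $E=\widetilde C(x)-C_0$, Eqs. (5) and (A1) give

$$
\begin{gathered}
\|E\|,\ \|C_1\|\le\beta|x|,\qquad \|E-C_1\|\le\beta|x|^2,\qquad \|E-C_1-C_2\|\le\beta|x|^3,\\
|\widetilde h(x)-h_0-\ell_P(x)|\le14M|x|^2.
\end{gathered}\tag{A2}
$$

*Twirled readout.* The average $\bar B$ commutes with Pauli conjugations. Any two distinct Pauli operators receive opposite signs from one of these, so $\bar B$ is diagonal. Products of single-qubit Cliffords permute the Pauli operators of each support transitively, up to sign. Hence $\bar B$ multiplies those of support $s$ by the mean $b_s$ of their entries $B_{R,R}=d^{-1}\operatorname{Tr}[R\,B(R)]$.

Since $\|R\|_1=d$, trace-norm contractivity gives $B_{R,R}\le1$, and Eq. (2) gives $B_{R,R}\ge l$. Thus $b_s\in[l,1]$ and $b_\varnothing=1$. In class (P) the entries and their means factor over qubits, so $\log b_s$ is additive.

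*Two generators.* The Hamiltonian generator $A_P=-\frac i2[P,\cdot\,]$ has $C=0$, $h_P=1$, and transfer entries in $\{0,\pm1\}$. The depolarizing generator $\Delta(\rho)=\sum_{a\ne I}(P_a\rho P_a-\rho)$ has $C=I$ and no Hamiltonian part. Each $Q\ne I$ anticommutes with half of all Pauli operators, so $\Delta=\operatorname{diag}(0,-4^n,\dots,-4^n)$.

## Appendix B: Proof of the growth law

We prove Lemma 1 by completing a square, and Proposition 1 by passing to one limit.

*Proof of Lemma 1.* Put $E=\widetilde C(x)-C_0$, $F=\Pi(E-EC_0^+E)\Pi$, and $t=\nu(C_0+E)\le\|E\|$. For $\xi=k+r$ with $k\in\ker C_0$ and $r\perp\ker C_0$, expanding both sides shows that

$$
\langle\xi,(C_0+E)\xi\rangle=\langle k,Fk\rangle+\big\|C_0^{1/2}(r+C_0^+Ek)\big\|^2+\langle r,Er\rangle.\tag{B1}
$$

First take any unit $k$ and $r=-C_0^+Ek$. The square vanishes, $\|r\|\le g\|E\|$, and the left side is at least $-t(1+\|r\|^2)$. Hence $\langle k,Fk\rangle\ge-t-2g^2\|E\|^3$, and so

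$$
\nu(F)\le t+2g^2\|E\|^3.\tag{B2}
$$

Next, if $t>0$, take a unit $\xi$ with $(C_0+E)\xi=-t\xi$. Projecting onto the range of $C_0$ gives $(C_0+t)r=-(I-\Pi)E\xi$, so again $\|r\|\le g\|E\|$. Dropping the square in Eq. (B1) yields

$$
t\le\nu(F)+g^2\|E\|^3,\tag{B3}
$$

which is trivial if $t=0$.

Finally, Eq. (A2) gives $g^2\|E\|^3\le g^2\beta^3|x|^3$ and

$$
\|F-D(x)-Q_2(x)\|\le\|E-C_1-C_2\|+g\|E-C_1\|\big(\|E\|+\|C_1\|\big)\le(\beta+2g\beta^2)|x|^3.
$$

Since $\nu$ is 1-Lipschitz and $\kappa=\beta+2g\beta^2+g^2\beta^3$, Eqs. (B2) and (B3) imply Eq. (13). $\square$

*Proof of Proposition 1.* Assume (ii) and (iii), and suppose that Eq. (14) fails for every $c$. Then there are $x_j\in\mathcal K$ with

$$
s_j:=|x_j|^2+\|D(x_j)\|>j\,\nu\big(\widetilde C(x_j)\big).
$$

The $s_j$ are positive and bounded, so $\nu(\widetilde C(x_j))\to0$. By (ii), the only zero of this continuous function on the compact set $\mathcal K$ is $0$. Hence $x_j\to0$ and $s_j\to0$.

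Rescale by $u_j=x_j/\sqrt{s_j}$ and $Y_j=D(x_j)/s_j$, so that $|u_j|^2+\|Y_j\|=1$. Along a subsequence, $u_j\to u\in V$ and $Y_j\to D(v)$ for some $v\in V$, because the subspace $D(V)$ is closed. We have $D(u_j)=\sqrt{s_j}\,Y_j\to0$. Dividing Eq. (13) by $s_j\ge|x_j|^2$ also gives

$$
\nu\big(Y_j+Q_2(u_j)\big)\le\frac1j+2\kappa|x_j|\to0.
$$

The limit therefore satisfies

$$
D(u)=0,\qquad D(v)+Q_2(u)\succeq0,\qquad |u|^2+\|D(v)\|=1.\tag{B4}
$$

If $u=0$, this contradicts the first part of (iii). If $u\ne0$, dividing the middle relation by $|u|^2$ contradicts Eq. (8). This proves Eq. (14).

Conversely, assume Eq. (14). Applied to $x=\pi q$, it gives (ii). For $u,v\in V$ with $D(u)=0$, insert $x=\theta u+\theta^2v$, use Eq. (13), divide by $\theta^2$, and let $\theta\to0$. This yields

$$
|u|^2+\|D(v)\|\le c\,\nu\big(D(v)+Q_2(u)\big).
$$

The case $u=0$ is the first part of (iii). The case $|u|=1$ bounds the supremum in Eq. (8) by $-1/c$. $\square$

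## Appendix C: Proof of the precision dichotomy

We prove Theorem 1 in both classes at once, then compare the thresholds.

*Upper bounds.* Let $(L,A,B)$ be a model in the class with $\|G-G_0\|_{\max}\le\delta$. By Appendix A, $\bar B^{-1}\bar B_0=S_q$ with $q\in\mathcal S$ and $|q|\le\log(1/l)$. Put $x=\pi q\in\mathcal K$. Then

$$
L-L(x)=\bar B^{-1}(G-G_0)\bar B,\qquad\text{so}\qquad\|L-L(x)\|_{\max}\le\delta/l.
$$

Since $C[L]\succeq0$, Eq. (A1) gives $\nu(\widetilde C(x))\le d\delta/l$. The growth law now gives

$$
|x|^2+\|D(x)\|\le cd\delta/l.\tag{C1}
$$

For small $\delta$ this makes $|x|\le1$, and Eqs. (A1) and (A2) imply

$$
|h_P[L]-h_0|\le|\ell_P(x)|+14M|x|^2+2\delta/l=|\ell_P(x)|+O(\delta),
$$

uniformly over such models. Always $|\ell_P(x)|=O(|x|)=O(\sqrt\delta)$. If Eq. (7) has no solution, then $\ell_P$ vanishes on $\ker D$ and so factors linearly through $D$. In that case $|\ell_P(x)|=O(\|D(x)\|)=O(\delta)$.

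*Linear lower bound.* The model $(L_0+l\delta A_P,A_0,B_0)$ lies in the class and has target $h_0+l\delta$. It changes $G_0$ by $l\delta\,\bar B_0A_P\bar B_0^{-1}$, whose entries are at most $\delta$ in modulus. Hence $\omega_P(\delta)\ge l\delta$.

*Square-root lower bound.* Let $u$ and $\hat u$ be as in (i). Since $\ell_P(u)\neq0$, we have $M>0$, so $\theta_0$ is well defined and positive. For $\delta$ in the range of Eq. (10), put

$$
\theta=\sqrt{\delta/(4^n\Lambda)}\le\theta_0,\qquad t=\Lambda\theta^2,\qquad S=S_{\theta\hat u}.
$$

Because $D(u)=0$ and $\kappa\theta\le1$, Lemma 1 gives

$$
\nu\big(\widetilde C(\theta u)\big)\le\theta^2\|Q_2(u)\|+\kappa\theta^3\le t.
$$

Thus $L(\theta u)+t\Delta=SL_0S^{-1}+t\Delta$ is physical, and by (i),

$$
\big(SL_0S^{-1}+t\Delta,\ SA_0,\ B_0S^{-1}\big)\tag{C2}
$$

is a model.

In class (P), additivity of $\hat u$ makes $SA_0$ and $B_0S^{-1}$ tensor products of trace-preserving single-qubit maps. Each factor is a channel, since it is recovered by fixing the input on the other qubits and tracing them out. The model therefore stays in the class.

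The map $S$ commutes with products of single-qubit Cliffords, so the twirled readout of this model is $\bar B_0S^{-1}$. As $S$, $\bar B_0$, and $\Delta$ are diagonal, its observed generator is $G_0+t\Delta$, at distance $4^nt=\delta$ from $G_0$. Its target is $\widetilde h(\theta u)$, and Eqs. (A2) and (11) give

$$
|\widetilde h(\theta u)-h_0|\ge\theta|\ell_P(u)|-14M\theta^2\ge\tfrac12\theta|\ell_P(u)|.
$$

This is Eq. (10), and Theorem 1 follows. $\square$

*Comparison of thresholds.* This paragraph is not part of the proof; it checks that no range of $\delta$ has been lost. Among other requirements, the threshold of Ref. [5] satisfies

$$
\theta_*\le\min\Big\{\theta_{\rm adm},\,1,\,\frac1{c_E},\,\frac{|\ell_P(u)|}{4e^2M}\Big\}.
$$

With $\mu=(4^n-1)M$, the constant $c_E$ in Eq. (D3) of that paper obeys

$$
c_E\ge\tfrac43e^2\mu+8\big(2+\tfrac43e^2\big)g\mu^2+16e^2g^2\mu^3\ge9\mu+94g\mu^2+118g^2\mu^3.
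$$

This includes the case $C_0=0$, where $g=0$. On the other hand, $d\le\frac23(4^n-1)$ gives $\beta\le14\mu/3$, so

$$
\kappa\le5\mu+44g\mu^2+102g^2\mu^3\le c_E.
$$

Since also $28<4e^2$, we conclude that $\theta_0\ge\theta_*$.

## References

[1] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, Gate set tomography, Quantum **5**, 557 (2021).

[2] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman, and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

[3] S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning (2026), arXiv:2609.35265.

[4] Z. Xu, G. Liu, and S. Chen, SPAM-robust learnability of quantum dynamics (2026), arXiv:2611.05561.

[5] Y. Pan, M. H. Tsai, H. Jiang, J. Chen, W. Zhang, I. Lyngaas, Y. Wang, and T. Liu, Precision limits of Hamiltonian learning for quantum processors under calibration uncertainty, Research Square preprint (2026), doi:10.21203/rs.3.rs-11695581/v1.

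[6] M. M. Wolf, J. Eisert, T. S. Cubitt, and J. I. Cirac, Assessing non-Markovian quantum dynamics, Phys. Rev. Lett. **101**, 150402 (2008).

[7] M. J. W. Hall, J. D. Cresser, L. Li, and E. Andersson, Canonical form of master equations and characterization of non-Markovianity, Phys. Rev. A **89**, 042120 (2014).

[8] M. Torki, Second-order directional derivatives of all eigenvalues of a symmetric matrix, Nonlinear Anal. **46**, 1133 (2001).

[9] M. Carlsson, Perturbation theory for the spectral decomposition of Hermitian matrices (2018), arXiv:1809.09480.

[10] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[11] P. Mehlitz, A simple proof of second-order sufficient optimality conditions in nonlinear semidefinite optimization, Optim. Lett. **18**, 965 (2024).

[12] V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, Completely positive dynamical semigroups of N-level systems, J. Math. Phys. **17**, 821 (1976).

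[13] G. Lindblad, On the generators of quantum dynamical semigroups, Commun. Math. Phys. **48**, 119 (1976).
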